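\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{Double robustness in augmented propensity score matching:\\ one score is not enough, but two are}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a covariate built from the outcome regression to a correct propensity score model makes matching more precise. We ask whether such augmentation can also protect matching against an incorrect model. If both arms are matched on one score, it cannot. For any bounded outcome regression, we construct a family of propensity scores under which only balancing scores identify the average treatment effect. We deduce that, once the two arm-specific regressions have linearly independent gradients at one point, no finite set of Lipschitz augmentation covariates confers double robustness. This holds however the coefficients are chosen, and even if the outcome regression is known. Misspecification of size $\epsilon$ can leave a bias of exact order $\epsilon^2$. The obstruction disappears when each arm receives its own coefficients, fitted by balance. Matching on the ranks of the two resulting scalar scores, with no bias correction and no smoothness conditions, has a remainder governed by the product of the two nuisance errors. When this remainder is negligible, the estimator is asymptotically normal, with a smaller variance than any likelihood-fitted augmentation attains.
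\end{abstract}

\section{Introduction}

Observational studies of a binary treatment usually adjust for confounding through a model for the treatment, a model for the outcome, or both. Neither model can be fully trusted. An estimator is called doubly robust if it is consistent when either is correct \citep{robins1994}. The property is most useful in its quantitative form, in which the bias is bounded by the product of the two estimation errors, since this permits root-$n$ inference with flexible learners \citep{chernozhukov2018}.

Matching on the propensity score \citep{rosenbaum1983} uses the treatment model only, and its large-sample theory assumes that this model is correct \citep{abadie2016,he2024}. The known ways of making matching robust give up part of its simplicity. One is to add a regression correction \citep{abadie2011,lin2023}. Another is to match on a vector of propensity and prognostic scores \citep{hansen2008,leacy2014}. For this approach, \citet{antonelli2018} obtained a convergence rate when one of two sparse models is correct, and \citet{yang2023} obtained limit theory with several parametric candidates and a debiasing step. A third is to replace nearest neighbors by an integer program with balance constraints, which \citet{wang2023} analyzed under smoothness conditions.

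\citet{ulloa2024} found a way to use the outcome model while keeping ordinary matching on a scalar score. They add to a correct logistic model a single covariate built from the outcome regression, and show that no other augmentation reduces the variance more. Their estimator therefore fits both of the models that a doubly robust estimator needs. For weighting, an outcome-based term in the propensity model does yield double robustness \citep{robins2007}. We ask whether the same can be achieved for matching, and give an answer in three parts. Augmentation reduces the bias to second order. No Lipschitz augmentation of a score shared by the two arms can remove the bias in general, and the obstruction lies at distributions where the covariate of \citet{ulloa2024} vanishes. Finally, fitting the augmented model separately for each arm, by balance rather than by likelihood, gives double robustness in its quantitative form.

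Section~\ref{sec:review} recalls what is known under a correct model. Section~\ref{sec:main} states our results, Section~\ref{sec:ill} illustrates them in closed form, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Supplementary Material.

\section{Review of results on augmented propensity score matching}\label{sec:review}

\subsection{Statistical setup}

We observe $n$ independent copies of $(W,A,Y)\sim P_0$, with covariates $W\in\mathbb R^d$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. Write
\begin{gather*}
\pi_0(w):=P_0(A=1\mid W=w),\qquad f_a(w):=E_0(Y\mid A=a,W=w),\qquad \tau:=f_1-f_0,\\
\sigma^2(a,w):=\var_0(Y\mid A=a,W=w).
\end{gather*}
The target is $\psi_0:=E_0\{\tau(W)\}$, which is the average treatment effect under the usual causal conditions. We often omit the argument $W$, and write $\|\cdot\|$ for the $L^2$ norm under its law. Two conditions are in force throughout.

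\begin{condition}\label{c:pos}
Positivity: $\ell\le\pi_0\le1-\ell$ for some $\ell\in(0,1/2)$.
\end{condition}

\begin{condition}\label{c:mom}
Moments: for some $L>0$, $|f_0|\le L$, $|f_1|\le L$ and $E_0[\{Y-f_A(W)\}^4\mid A,W]\le L^4$.
\end{condition}

A \emph{score} is a measurable function $s$ of $W$. The 1:$M$ matching estimator imputes each missing potential outcome by the mean outcome of the $M$ units in the other arm with the nearest scores. Under the conditions of \citet{abadie2006}, it converges to $\psi_0+b(s)$, where
\[
b(s):=E_0\{E_0(Y\mid A=1,s)-E_0(Y\mid A=0,s)\}-\psi_0 .
\]
We call $b(s)$ the bias of $s$. It is unchanged by strictly monotone transformations of $s$. Put $\pi_s:=E_0(\pi_0\mid s)$. The score is \emph{balancing} if $\pi_s=\pi_0$ almost surely, and then $b(s)=0$. Scores with zero bias need not be balancing. They are called deconfounding scores by \citet{damour2021}; see also \citet{clivio2026}.

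\subsection{Large-sample behavior under a correct model}

Suppose that $\logit\pi_0$ is affine. \citet{ulloa2024} match on the discretized maximum likelihood fit of the model
\[
\mathcal M(q):=\{w\mapsto\expit(\theta_1+\theta_2^\top w+\gamma^\top q(w))\}.
\]
They show that, among all vectors $q$ of augmentation covariates, the asymptotic variance is minimized by
\[
h_0:=\frac{f_1-E_0(f_1\mid\pi_0)}{\pi_0}+\frac{f_0-E_0(f_0\mid\pi_0)}{1-\pi_0}.
\]
With $p_1:=\pi_0$ and $p_0:=1-\pi_0$, the minimum is $\sigma^2_{M,\mathrm{opt}}:=\sigma^2_{NP}+\delta_M$. Here $\sigma^2_{NP}:=\var_0(\tau)+\sum_aE_0\{\sigma^2(a,W)/p_a\}$ is the nonparametric efficiency bound, and
\begin{equation}\label{eq:delta}
\delta_M:=\frac1{2M}\sum_{a=0}^1E_0\left[\left(\frac1{p_a}-p_a\right)\left\{\sigma^2(a,W)+\var_0(f_a\mid\pi_0)\right\}\right].
\end{equation}

\section{Propensity score augmentation under misspecification}\label{sec:main}

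\subsection{Reducing the bias with one covariate}

From now on we assume no model for $\pi_0$. The covariate $h_0$ has a natural counterpart at any score, namely
\[
h_s:=\frac{f_1-E_0(f_1\mid s)}{\pi_s}+\frac{f_0-E_0(f_0\mid s)}{1-\pi_s}.
\]
Although $h_0$ was derived by minimizing a variance, $h_s$ also determines the bias.

\begin{proposition}[Second-order protection from augmentation]\label{prop:bias}\leavevmode
\begin{enumerate}[(a)]
\item For every score $s$,
\begin{equation}\label{eq:bias}
b(s)=E_0\left\{\frac{(\pi_0-\pi_s)(f_1-\pi_s\tau)}{\pi_s(1-\pi_s)}\right\}=E_0(Ah_s).
\end{equation}
If $s$ takes values in $[0,1]$ and satisfies the likelihood equation $E_0\{(A-s)q\}=0$ for a square-integrable covariate $q$, then $|b(s)|\le\|s-\pi_0\|\,\|q-h_s\|$.
\item Let $\pi$ be any working propensity score, and put $s_\gamma:=\pi+\gamma\{(1-\pi)f_1+\pi f_0\}$. If $\gamma\mapsto b(s_\gamma)$ is continuous on $|\gamma|\le1/(2L)$, then some $\gamma$ in this interval satisfies
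\[
|b(s_\gamma)|\le\frac{L}{\ell(1-\ell)}\,\|\pi-\pi_0\|^2 .
\]
\end{enumerate}
\end{proposition}

The first equality in \eqref{eq:bias} is a form of the conditional covariance formula of \citet{damour2021}. The path in part (b) is tangent to the logistic augmentation of $\pi$ by $f_1/\pi+f_0/(1-\pi)$. Neither bound amounts to double robustness, since neither vanishes merely because the outcome regression is known. We now show that this reflects a real obstruction.

\subsection{Ruling out double robustness for a common score}

Fix the law of $W$ and the functions $f_0,f_1$, and regard them as known. A doubly robust procedure would have to produce a score with zero bias whatever $\pi_0$ is. Equation~\eqref{eq:bias} suggests looking for trouble where $h_0=0$, that is, where $(1-\pi_0)f_1+\pi_0f_0$ is a function of $\pi_0$.

\begin{theorem}[Propensity scores under which only balancing scores are unbiased]\label{thm:rigid}
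Let $G$ be continuously differentiable on $[\ell,1-\ell]$, with $G(\ell)\le-L$, $G(1-\ell)\ge L$ and $2L+\kappa\le G'\le\bar\kappa$ for some $\kappa>0$. For each $w$, the equation
\begin{equation}\label{eq:G}
(1-p)f_1(w)+pf_0(w)=G(p)
\end{equation}
has a unique solution $p=\pi_G(w)$ in $[\ell,1-\ell]$. If $\pi_0=\pi_G$, then $h_0=0$, and every score $s$, of any dimension, satisfies
\[
4\kappa\,\|\pi_0-\pi_s\|^2\ \le\ b(s)\ \le\ \frac{\bar\kappa+2L}{\ell(1-\ell)}\,\|\pi_0-\pi_s\|^2 .
\]
In particular, $b(s)=0$ if and only if $s$ is balancing.
\end{theorem}

This is a converse to the theorem of \citet{rosenbaum1983} that is available for every bounded outcome regression. The bias never changes sign, so no tuning can make its contributions cancel. When the effect is constant, each $\pi_G$ is a function of $f_0$, and the prognostic score is balancing for all $G$ at once. In general, the level sets of $\pi_G$ are lines in the $(f_0,f_1)$ plane, and different choices of $G$ give different families of lines. The following condition ensures that this difference matters.

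\begin{condition}\label{c:rank}
Effect modification: on some open ball $U$ with center $w^*$, the law of $W$ dominates a positive multiple of Lebesgue measure and $f_0,f_1$ are continuously differentiable. The gradients $\nabla f_0(w^*)$ and $\nabla f_1(w^*)$ are linearly independent.
\end{condition}

\begin{condition}\label{c:class}
The class $\mathcal S$ of real-valued scores satisfies one of the following:
(i) it is a finite-dimensional linear space of functions that are Lipschitz on $U$;
(ii) the gradients of its members are uniformly bounded and uniformly equicontinuous on $U$, and $\inf_{s\in\mathcal S}|\nabla s(w^*)|>0$.
\end{condition}

Case (i) covers the linear predictors of every model $\mathcal M(q)$ with Lipschitz $q$, with unrestricted coefficients. The vector $q$ may include $f_0$, $f_1$ and any finite number of Lipschitz transformations of them. Case (ii) allows infinite-dimensional classes, and hence smooth augmentation covariates that, like $h_0$, depend on the unknown treatment mechanism. Put $K:=(2L+2)/(1-2\ell)$ and $\pi_*:=(f_1+K/2)/(K+\tau)$.

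\begin{theorem}[No common augmented score is doubly robust]\label{thm:imp}
Suppose Conditions~\ref{c:rank} and~\ref{c:class} hold. There is a constant $c>0$ such that, for every sufficiently small $\epsilon>0$, some propensity score $\pi_0$ obeying Condition~\ref{c:pos} satisfies
\[
\sup_w|\pi_0(w)-\pi_*(w)|\le\epsilon\qquad\text{and}\qquad\inf_{s\in\mathcal S}b(s)\ge c\,\epsilon^2 .
\]
This $\pi_0$ is an infinitely differentiable function of $(f_0,f_1)$.
\end{theorem}

Because of the infimum, the theorem applies to every way of fitting the model, including an oracle that knows $P_0$. The order $\epsilon^2$ is exact: for these $\pi_0$, Theorem~\ref{thm:rigid} shows that the score $\pi_*$ itself has bias $O(\epsilon^2)$. Thus the bound in Proposition~\ref{prop:bias}(b) cannot be improved in order by any finite number of further Lipschitz covariates. To guarantee a bias of $o(n^{-1/2})$ with a fixed class of this kind, one needs a working propensity score with error $o(n^{-1/4})$, however well the outcome regression is known.

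It is known that, under effect modification, conditioning on two prognostic scores suffices for the average treatment effect \citep{hansen2008,antonelli2018}. We know of no earlier result showing that a tunable family of scalar scores cannot take their place. The regularity required in Theorem~\ref{thm:imp} is also sharp on the H\"older scale.

\begin{proposition}[The Lipschitz threshold]\label{prop:holder}
If $W$ has a density on $[0,1]^d$, then for every $\alpha\in(0,1)$ there is a real-valued $\alpha$-H\"older score whose bias is zero for every $\pi_0$.
\end{proposition}

This score encodes all of $W$, so it offers no real dimension reduction. We turn to a practical remedy.

\subsection{Fitting the coefficients separately in each arm}

Matching with replacement consists of two separate matchings, one to impute each potential outcome, and these need not use the same coefficients. Let $\eta$ be a working index, such as the logit of any propensity score estimate. Let $q_0$ and $q_1$ be $m$-dimensional augmentation functions. The simplest choice is $m=1$, with $q_a$ an estimate of $f_a$. As in \citet{ulloa2024}, estimated functions come from an independent sample, on which we condition. We enlarge $L$ so that $L\ge1/\{\ell(1-\ell)\}$.

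\begin{condition}\label{c:bdd}
The function $\eta$ and the coordinates of $q_0,q_1$ are measurable and bounded in absolute value by $L$.
\end{condition}

For an arm $a$ and $\gamma\in\mathbb R^m$, rank all $n$ units by
\begin{equation}\label{eq:index}
\eta(W_i)+\gamma^\top q_a(W_i)+\xi_i/n .
\end{equation}
The $\xi_i$ are independent uniform variables on $(0,1)$ that break ties, and we only use values of $\gamma$ at which no ties remain. Match each unit outside arm $a$ to the $M$ units of arm $a$ nearest to it \emph{in rank}. If two units compete for the last place, each counts as half a match. Let $K_{a,i}$ be the number of times unit $i$ is used, and define the weights and the imbalance in a function $g$ by
\[
\omega_{a,i}:=I(A_i=a)\left(1+\frac{K_{a,i}}M\right),\qquad
B_{a,\gamma}(g):=\frac1n\sum_{i=1}^n(\omega_{a,i}-1)\,g(W_i).
\]
Algorithm~\ref{alg} defines the estimator $\psi_n^*$, with $r_n:=(\log n)^2/n^{1/2}$. If an arm has fewer than $M$ units, we set $\psi_n^*:=0$. At most $n^{2m}$ rankings arise, so the search takes polynomial time for fixed $m$.

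\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{for $a\in\{0,1\}$, without using the outcomes:}
\State \quad choose $\gamma_a$ to minimize $\max\{(2a-1)B_{a,\gamma}(\eta),\ \|B_{a,\gamma}(q_a)\|_\infty\}$ to within $r_n^2$;
\State \quad compute the matching weights $\omega_{a,i}$ at $\gamma_a$;
\State \textbf{return} $\psi_n^*:=n^{-1}\sum_{i=1}^n(\omega_{1,i}-\omega_{0,i})Y_i$.
\end{algorithmic}
\caption{Augmented 1:$M$ matching with arm-specific coefficients.}\label{alg}
\end{algorithm}

Several ingredients are borrowed. \citet{diamond2013} and \citet{imai2014} tune a matching metric or a propensity model by balance, \citet{yang2023} use arm-specific vectors of scores, and matching on ranks is advocated by \citet{rosenbaum2010}. Our contribution is the guarantee. To state it, define
\[
\epsilon_a:=\min\|\phi(\pi_0)-\alpha\eta-\beta^\top q_a\|,\qquad
e_a:=\min\|f_a-\alpha'-\beta'^\top q_a\|.
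\]
The minima are over $\alpha\in[0,L]$, $\alpha'\in\mathbb R$, $\|\beta\|_1\le L$, $\|\beta'\|_1\le L$, and all \emph{links} $\phi$. By a link we mean a function on $[\ell,1-\ell]$ whose difference quotients lie in $[1/L,L]$. In the simplest case, $\epsilon_a\le\|\eta-\logit\pi_0\|$ and $e_a\le\|q_a-f_a\|$.

\begin{theorem}[Double robustness with arm-specific coefficients]\label{thm:dr}
Suppose Condition~\ref{c:bdd} holds. There is a constant $C$, depending only on $(\ell,L,M,m)$, such that for all $n\ge2$,
\[
E_0|\psi_n^*-\psi_0|\ \le\ C\Big\{n^{-1/2}+\sum_{a=0}^1e_a(\epsilon_a+r_n)\Big\}.
\]
\end{theorem}

The constant does not depend on $d$, and nothing is assumed to be smooth or continuously distributed. Apart from the term $e_ar_n$, this is the rate of augmented inverse probability weighting, which is optimal when only the $L^2$ errors of the nuisance estimates are known \citep{jin2024}. The bound is also multiply robust. One may put any fixed number of candidate propensity and outcome models into $q_a$, and it is enough that one of them be right, although the matching remains one-dimensional. A propensity model need only be right up to an unknown link.

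The proof rests on an inequality that may be of separate interest. For any ranking that does not depend on the treatments and any $g$, with high probability,
\begin{equation}\label{eq:cert}
B_{a}(g)^2\ \le\ C\,\big\{(2a-1)B_{a}(\pi_0)+Cr_n^2\big\}\,\frac1n\sum_{i=1}^ng(W_i)^2 ,
\end{equation}
where $B_a$ is the imbalance under that ranking; see Lemma~\ref{lem:conc}. Thus, after nearest-neighbor matching, the imbalance in the \emph{mean} of the propensity score controls the imbalance in any other function. This is why the one-sided check on $\eta$ in Algorithm~\ref{alg} preserves the protection given by the propensity model, even when $\gamma_a$ is large.

\begin{theorem}[Asymptotic normality and variance]\label{thm:clt}
Fix $P_0$, $M$ and $m$. Let $\eta,q_0,q_1$ depend on $n$ and satisfy Condition~\ref{c:bdd}. Suppose that $\epsilon_a\to0$ and $e_a\{n^{1/2}\epsilon_a+(\log n)^2\}\to0$ in probability for $a=0,1$. Then $n^{1/2}(\psi_n^*-\psi_0)$ tends to a normal distribution with mean zero and variance
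\[
\sigma^2_{M,\mathrm{bal}}:=\sigma^2_{NP}+\sum_{a=0}^1E_0\{\rho_M(p_a)\,\sigma^2(a,W)\}.
\]
The function $\rho_M$ is given in Lemma~\ref{lem:var}. It satisfies $\rho_1(p)=(1-p)/(2p)$ and $0<\rho_M(p)<(1/p-p)/(2M)$. If $\hat f_0,\hat f_1$ are $L^2$-consistent estimates from the independent sample, bounded by $L$, then $\sigma^2_{M,\mathrm{bal}}$ is consistently estimated by
\[
\frac1n\sum_{i=1}^n\Big[\{\hat f_1(W_i)-\hat f_0(W_i)-\psi_n^*\}^2+\sum_{a=0}^1\omega_{a,i}^2\{Y_i-\hat f_a(W_i)\}^2\Big].
\]
\end{theorem}

Comparison with \eqref{eq:delta} shows that $\sigma^2_{M,\mathrm{bal}}<\sigma^2_{M,\mathrm{opt}}$ whenever $\delta_M>0$. Fitting by balance removes the terms $\var_0(f_a\mid\pi_0)$, and using ranks lowers the coefficient of what remains. This does not conflict with the optimality theorem of \citet{ulloa2024}, which concerns a common score fitted by likelihood. The coefficients need no discretization here.

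\section{Analytic illustrations}\label{sec:ill}

\subsection{A design in which every linear index is biased}

Let $W$ be uniform on $[-1,1]^2$, with $f_1(w)=w_1$ and $f_0(w)=w_2$. Taking $L=1$, $\ell=1/4$ and $G(p)=4p-2$ in Theorem~\ref{thm:rigid} gives the additive logistic model
\[
\logit\pi_0(w)=\log(2+w_1)-\log(2-w_2),
\]
under which $b(s)\ge8\|\pi_0-\pi_s\|^2$. The level sets of $\pi_0$ lie on lines through $(-2,2)$, so they are not parallel and no linear index is balancing. Hence every linear index has strictly positive bias, although both outcome regressions are linear. In contrast, Algorithm~\ref{alg} with $q_a(w)=w$ has $e_0=e_1=0$ and is root-$n$ consistent for any bounded $\eta$.

\subsection{Variance under a correct model}

Table~\ref{tab} evaluates Theorem~\ref{thm:clt} for $M=1$ in the four simulation scenarios of \citet{ulloa2024}, with their binary covariate taken to be Bernoulli$(1/2)$. The residual variance there is one, so $\sigma^2_{1,\mathrm{bal}}=\sigma^2_{NP}+E_0\cosh(\logit\pi_0)$. In each scenario, more than half of the excess variance left by the optimal likelihood-fitted augmentation is removed.

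\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
scenario & no augmentation & $\sigma^2_{1,\mathrm{opt}}$ & $\sigma^2_{1,\mathrm{bal}}$ & $\sigma^2_{NP}$\\ \hline\hline
1 & 34.22 & 30.55 & 24.1 & 20.2\\
2 & 42.62 & 31.82 & 22.6 & 19.1\\
3 & 34.62 & 28.97 & 22.8 & 18.9\\
4 & 39.99 & 29.94 & 21.1 & 17.8\\ \hline
\end{tabular}
\caption{Asymptotic variances for 1:1 matching. The second and third columns are the theoretical values reported by \citet{ulloa2024}. The last two are computed in closed form.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The covariate that is optimal for variance also tells us how much robustness augmentation can provide. It cancels the first-order bias, and among the distributions where it vanishes are some at which only a balancing score cancels the rest. The difficulty comes from asking one score to serve both arms. It does not arise for the effect among the treated, where only one potential outcome is imputed and the relevant imbalance is bounded by \eqref{eq:Bf} below. For the average treatment effect, our results support fitting the augmented score separately for each arm.

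The results have three limitations. First, Theorem~\ref{thm:imp} concerns the quantity that adjustment for a score identifies. It shows that any procedure that consistently estimates $\psi_0+b(s)$ at its selected $s\in\mathcal S$ is inconsistent for $\psi_0$. It does not cover classes that grow with $n$, since $c$ depends on $\mathcal S$. Second, the term $e_ar_n$ in Theorem~\ref{thm:dr} costs a logarithmic factor when the propensity model is correct and the outcome model is not, and we have no limit distribution in that case. Third, Theorems~\ref{thm:dr} and~\ref{thm:clt} are proved for rank distance, with $m$ and $M$ fixed and with $\eta$ and $q_a$ obtained independently of the matched sample. We have not studied the estimator by simulation.

\appendix
\section*{\centering Supplementary Material}

\section{Preliminaries}

The positive constants $c$ and $C$ may change from line to line. In Section~\ref{s:imp} they may depend on $\ell$, $L$, $\mathcal S$, $f_0$, $f_1$ and the law of $W$. In Sections~\ref{s:lem} and~\ref{s:dr} they depend only on $(\ell,L,M,m)$ and on the exponent $J$ of Lemma~\ref{lem:conc}. For $g\in\mathbb R^n$ we write $\|g\|_2$ for the Euclidean norm, $\|g\|_n:=n^{-1/2}\|g\|_2$, $\osc(g):=\max g-\min g$ and $\Delta g_x:=g_{x+1}-g_x$. A function of $W$ is identified with its vector of sample values.

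\section{Proofs of Proposition~\ref{prop:bias} and Theorem~\ref{thm:rigid}}

Put $v_s:=\pi_s(1-\pi_s)$, which lies in $[\ell(1-\ell),1/4]$. We repeatedly use that $\pi_0-\pi_s$ is orthogonal to every bounded function of $s$.

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
(a) We have $E_0(Y\mid A=1,s)=E_0(\pi_0f_1\mid s)/\pi_s$, and similarly for $A=0$. Hence
\[
b(s)=E_0\left[(\pi_0-\pi_s)\left\{\frac{f_1}{\pi_s}+\frac{f_0}{1-\pi_s}\right\}\right].
\]
The term in braces equals $(f_1-\pi_s\tau)/v_s$ and differs from $h_s$ by a function of $s$. Since $E_0(h_s\mid s)=0$, this proves \eqref{eq:bias}. Under the likelihood equation, $b(s)=E_0\{(\pi_0-s)(h_s-q)\}$, and the Cauchy--Schwarz inequality applies.

(b) For $s=s_\gamma$, direct substitution gives $\gamma(f_1-\pi_s\tau)=(s-\pi_s)-(\pi-\pi_s)(1-\gamma\tau)$. If $|\gamma|\le1/(2L)$, then $0\le1-\gamma\tau\le2$. By \eqref{eq:bias} and the inequality $-xy\le(x-y)^2/4$,
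\[
\gamma\,b(s_\gamma)=-E_0\left\{\frac{(\pi_0-\pi_s)(\pi-\pi_s)(1-\gamma\tau)}{v_s}\right\}\le\frac{\|\pi-\pi_0\|^2}{2\ell(1-\ell)} .
\]
Let $t$ be the claimed bound. Then $b(s_\gamma)\le t$ at the right endpoint of the interval and $b(s_\gamma)\ge-t$ at the left endpoint. By continuity, $b(s_\gamma)$ takes a value in $[-t,t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The function $p\mapsto G(p)-(1-p)f_1-pf_0$ has derivative $G'+\tau\ge\kappa$. It is nonpositive at $\ell$ and nonnegative at $1-\ell$, so it has a unique zero. If $\pi_0=\pi_G$, then $f_1/\pi_0+f_0/(1-\pi_0)$ is a function of $\pi_0$, so $h_0=0$. Moreover $f_1-\pi_s\tau=G(\pi_0)+(\pi_0-\pi_s)\tau$. Substituting in \eqref{eq:bias} and subtracting $G(\pi_s)$, which is a function of $s$, gives
\[
b(s)=E_0\left[\frac{(\pi_0-\pi_s)\{G(\pi_0)-G(\pi_s)\}+(\pi_0-\pi_s)^2\tau}{v_s}\right].
\]
The numerator lies between $\kappa(\pi_0-\pi_s)^2$ and $(\bar\kappa+2L)(\pi_0-\pi_s)^2$.
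\end{proof}

\section{Proofs of Theorem~\ref{thm:imp} and Proposition~\ref{prop:holder}}\label{s:imp}

By Theorem~\ref{thm:rigid}, a small bias forces $\pi_G$ to be close to a function of $s$. The next lemma, an inequality of Hardy type, reverses this relation: $s$ must then be close to a function of $\pi_G$. The advantage is that the latter condition is linear in $s$.

Let $I=(p_-,p_+)$ be a bounded interval and $\Omega\subset\mathbb R^{d-1}$ an open cube. Put $\chi(p):=(p-p_-)(p_+-p)$, and define a seminorm on functions on $I\times\Omega$ by
\[
N(u):=\int_I\chi(p)\,\delta_u(p)\,dp,\qquad\delta_u(p):=\int_\Omega\int_\Omega|u(p,y)-u(p,y')|\,dy\,dy'.
\]

\begin{lemma}\label{lem:inv}
There is a constant $C$, depending only on $I$ and $\Omega$, such that for every Lipschitz $u:I\times\Omega\to\mathbb R$ and every bounded Borel $F:\mathbb R\to\mathbb R$,
\[
N(u)\le C\int_{I\times\Omega}|p-F(u(p,y))|\,|\nabla u(p,y)|\,dp\,dy .
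\]
\end{lemma}

\begin{proof}
First let $F$ be a constant $z$. The function $\delta_u$ is Lipschitz. For almost every $p$, both $\delta_u(p)$ and $|\delta_u'(p)|$ are at most $C\int_\Omega|\nabla u(p,y)|\,dy$, the former by the Poincar\'e inequality on $\Omega$. Since $\chi$ vanishes at the endpoints of $I$, integration by parts gives
\[
N(u)=-\int_I(p-z)(\chi'\delta_u+\chi\delta_u')\,dp\le C\int_{I\times\Omega}|p-z|\,|\nabla u|,
\]
with $C$ independent of $z$.

Next let $F=z_j$ on $(t_j,t_{j+1}]$, for finitely many consecutive intervals that cover the range of $u$. Up to an additive constant, $u$ is the sum of the truncations $u_j:=\min\{\max(u,t_j),t_{j+1}\}$. Almost everywhere, $\nabla u_j$ equals $\nabla u$ on $\{t_j<u\le t_{j+1}\}$ and vanishes elsewhere. Apply the first step to each pair $(u_j,z_j)$ and sum.

Finally, the image of the measure $|\nabla u|\,dp\,dy$ under $u$ is a finite Borel measure on $\mathbb R$. Such step functions are dense in its $L^1$ space, which gives the general case.
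\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
\emph{Construction.} Let $G_0(p):=K(p-1/2)$. Then $\pi_{G_0}=\pi_*$ and $G_0(1-\ell)=-G_0(\ell)=L+1$, so $\pi_*(w^*)\in(\ell,1-\ell)$. By Condition~\ref{c:rank}, there are $C^1$ coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ near $w^*$ with $x=f_1$ and $y_1=\tau$. We write all functions in these coordinates, so that \eqref{eq:G} reads $x=G(p)+py_1$. Choose an interval $I\subset(\ell,1-\ell)$ around $\pi_*(w^*)$ and a cube $\Omega$ around $y(w^*)$ so small that
\[
Q:=\{(G_0(p)+py_1,\,y):p\in I,\ y\in\Omega\}
\]
has compact closure inside the chart and inside $U$. The set $Q$ is a convex neighborhood of $w^*$.

For $k\ge1$, let $g_k(p):=\sin\{(p-p_-)/\varepsilon_k\}$, where $\varepsilon_k=\varepsilon_1/k<1$ is chosen so that $I$ consists of exactly $k$ periods. Put $G_k:=G_0+\varepsilon_kg_k$. This function satisfies the hypotheses of Theorem~\ref{thm:rigid} with $\kappa=1$ and $\bar\kappa=K+1$. By \eqref{eq:G}, $|\pi_{G_k}-\pi_*|\le\varepsilon_k$. By the implicit function theorem, $\pi_{G_k}$ is a smooth function of $(f_0,f_1)$. Let $b_k$ denote the bias when $\pi_0=\pi_{G_k}$. Since $\varepsilon_k/\varepsilon_{k+1}\le2$, it suffices to prove that
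\[
\liminf_{k\to\infty}\ \varepsilon_k^{-2}\inf_{s\in\mathcal S}b_k(s)>0 .
\]
Suppose instead that $b_k(s_k)=o(\varepsilon_k^2)$ along a subsequence, with $s_k\in\mathcal S$.

\emph{Reduction to a linear condition.} For $t\in[0,1]$, define
\[
\Xi_{k,t}(p,y):=(G_0(p)+t\varepsilon_kg_k(p)+py_1,\ y),\qquad \Xi:=\Xi_{k,0}.
\]
The derivative in $p$ of the first coordinate lies in $[1,K+2L+1]$, and $g_k$ vanishes at the endpoints of $I$. So these maps are uniformly bi-Lipschitz bijections from $I\times\Omega$ onto $Q$, and they tend to $\Xi$ uniformly. Also $\pi_{G_k}\circ\Xi_{k,1}(p,y)=p$. Theorem~\ref{thm:rigid} and Condition~\ref{c:rank} therefore give bounded Borel functions $F_k$ with
\begin{equation}\label{eq:small}
\int_{I\times\Omega}\{p-F_k(s_k\circ\Xi_{k,1})\}^2\le C\,b_k(s_k)=o(\varepsilon_k^2).
\end{equation}
In particular, $s_k$ is not constant on $Q$ for large $k$.

Nonconstant affine transformations of a score do not change its bias. After applying such transformations and passing to a subsequence, we may assume that $s_k$ converges in the Lipschitz norm on $Q$ to a nonconstant function $s$. In case (i) of Condition~\ref{c:class}, this follows by centering and normalizing the restrictions to $Q$, which lie in a finite-dimensional space. In case (ii), it follows by centering and applying the Arzel\`a--Ascoli theorem. Lemma~\ref{lem:inv}, \eqref{eq:small} and the Cauchy--Schwarz inequality now yield
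\begin{equation}\label{eq:Nsmall}
N(s_k\circ\Xi_{k,1})=o(\varepsilon_k).
\end{equation}

\emph{Passage to the limit.} Put $u_k:=s_k\circ\Xi$ and $u:=s\circ\Xi$. Integration along the $x$ direction gives, almost everywhere,
\[
s_k\circ\Xi_{k,1}=u_k+\varepsilon_kg_ka_k,\qquad a_k:=\int_0^1(\partial_xs_k)\circ\Xi_{k,t}\,dt .
\]
Here $a_k\to a:=(\partial_xs)\circ\Xi$ in $L^1$. Indeed, composition with $\Xi_{k,t}$ is uniformly bounded on $L^1$, $\partial_xs_k\to\partial_xs$ in $L^1(Q)$, and $\partial_xs$ can be approximated in $L^1(Q)$ by uniformly continuous functions. Since $s_k\circ\Xi_{k,1}\to u$ uniformly, \eqref{eq:Nsmall} gives $N(u)=0$. Thus $u(p,y)=H(p)$ for a Lipschitz function $H$, and by the chain rule,
\[
a(p,y)=\frac{H'(p)}{K+y_1}\quad\text{almost everywhere.}
\]

Let $\varphi$ be smooth with compact support in $I$. Let $\zeta(y):=y_1-\bar y_1$, where $\bar y_1$ is the mean of $y_1$ over $\Omega$. Since $\int_\Omega\zeta=0$ and $|\varphi|/\chi$ is bounded, $|\int v\,g_k\varphi\zeta|\le C_\varphi N(v)$ for every bounded measurable $v$. So \eqref{eq:Nsmall} implies
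\[
\varepsilon_k^{-1}\int u_kg_k\varphi\zeta+\int g_k^2a_k\varphi\zeta\ \longrightarrow\ 0 .
\]
After integration by parts, the first term is $\int\cos\{(p-p_-)/\varepsilon_k\}\,\partial_p(u_k\varphi)\,\zeta$. It tends to zero by the Riemann--Lebesgue lemma, because $\partial_p(u_k\varphi)$ converges in $L^1$. By the same lemma, the second term tends to
\[
\frac12\int_IH'\varphi\,dp\ \int_\Omega\frac{y_1-\bar y_1}{K+y_1}\,dy .
\]
The last integral is strictly negative. Hence $\int H'\varphi=0$ for every $\varphi$, so $H$ is constant. Then $s$ is constant on $Q$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
We use a Baire category argument in the manner of \citet{kahane1975}. Let $X$ be the closure of the Lipschitz functions in the Banach space $C^\alpha([0,1]^d)$. Let $O_\delta$ be the set of $s\in X$ such that $E_0|W-F(s(W))|<\delta$ for some bounded continuous $F:\mathbb R\to\mathbb R^d$. This set is open, and we show that it is dense.

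Fix a Lipschitz $s$ and $\rho\in(0,1)$. Let $t_k:[0,1]\to[0,1]$ equal $j/k$ on $[j/k,(j+1-\rho)/k]$ for $0\le j<k$, equal $1$ at $1$, and be linear in between. Apply $t_k$ to each coordinate and put $s_k:=s\circ t_k$. Then $s_k-s$ tends to zero uniformly, and its Lipschitz constant is bounded in $k$. Hence $s_k\to s$ in $C^\alpha$. The function $s_k$ is constant on each of $k^d$ disjoint closed cubes of total volume $(1-\rho)^d$. An arbitrarily small Lipschitz perturbation makes these constants distinct. Let $F:\mathbb R\to[0,1]^d$ be continuous and send each constant to a point of its cube. Since $W$ has a density, the perturbed function lies in $O_\delta$ if $\rho$ is small and $k$ is large.

By Baire's theorem, some $s$ belongs to every $O_{1/j}$. For this $s$, $W$ is almost surely a function of $s(W)$, so $s$ is balancing for every $\pi_0$.
\end{proof}

\section{Supporting lemmas of Theorems~\ref{thm:dr} and~\ref{thm:clt}}\label{s:lem}

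In this section we condition on $(W_i,\xi_i)_{i\le n}$ and treat the arm $a=1$. The other arm follows on replacing $(A,\pi_0,\eta,\xi,\gamma)$ by $(1-A,1-\pi_0,-\eta,-\xi,-\gamma)$ and $\phi$ by $-\phi(1-\cdot)$. This reverses the ranking and leaves the matches unchanged.

In Lemmas~\ref{lem:loc}--\ref{lem:conc} we fix a ranking and label the units by their ranks $x=1,\dots,n$. Their treatment indicators $T_x$ are independent, with means $p_x\in[\ell,1-\ell]$. We call $x$ a \emph{donor} if $T_x=1$. The roughness of the propensity score along the ranking is measured by
\[
D^2:=\frac1n\sum_{x=1}^{n-1}(\Delta p_x)^2 .
\]
Let $\lambda^{(n)}_{xy}$ be the weight of unit $y$ in the imputation for unit $x$, with $\lambda^{(n)}_{xx}=1$ if $x$ is a donor. Each row sums to one. The matching weight of $y$ and the net flow across the edge $(x,x+1)$ are
\[
\omega^{(n)}_y:=\sum_x\lambda^{(n)}_{xy},\qquad\Phi^{(n)}_x:=\sum_{y\le x<z}\big(\lambda^{(n)}_{yz}-\lambda^{(n)}_{zy}\big).
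\]
The imbalance $B$ then satisfies
\begin{equation}\label{eq:flow}
nB(g)=\sum_{x,y}\lambda^{(n)}_{xy}(g_y-g_x)=\sum_{x=1}^{n-1}\Phi^{(n)}_x\,\Delta g_x .
\end{equation}

To avoid boundary effects, extend $p$ to $\mathbb Z$ by repeating its first and last values. Realize $T_x$ as the indicator of $\{U_x\le p_x\}$, for independent uniform variables $U_x$, $x\in\mathbb Z$. Let $\lambda$, $\omega$ and $\Phi$ be the corresponding quantities for matching on $\mathbb Z$. Expectation under the sequence $p$ is written $E_p$. If $p$ is constant and equal to $t$, we write $E_t$. By reflection, $E_t\Phi_x=0$. We set $\nu(t):=E_t\omega_x^2$.

\begin{lemma}\label{lem:loc}
$\displaystyle\sum_x(E_p\Phi_x)^2+\sum_x\{E_p\omega_x^2-\nu(p_x)\}^2\le CnD^2$.
\end{lemma}

\begin{proof}
Fix $x$, and let $X_x$ be $\Phi_x$ or $\omega_x^2$. Call $z$ \emph{sure} if $U_z\le\ell$. A sure site is a donor under every admissible sequence $p$. Let $R$ be the least integer such that each of $[x-R,x-1]$ and $[x+1,x+R]$ contains $M$ sure sites. Then $R$ has an exponential tail.

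A site $y>x+R$ gives no weight to sites $\le x$, and a site $y<x-R$ gives no weight to sites $\ge x$. So only the rows with $|y-x|\le R$ contribute to $X_x$. Each of these finds its matches within distance $2R$. Hence $|X_x|\le(2R+1)^2$, and $X_x$ is determined by $T$ on $[x-3R,x+3R]$.

Compare $T$ with the indicators $T'_z$ of $\{U_z\le p_x\}$. Given the set of sure sites, $T_z\ne T_z'$ with probability at most $|p_z-p_x|/(1-\ell)$. A union bound over $|z-x|\le3R$ gives
\[
|E_pX_x-E_{p_x}X_x|\le C\sum_ze^{-c|z-x|}|p_z-p_x|\le C\sum_ye^{-c|y-x|}|\Delta p_y| .
\]
Young's convolution inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:mono}
If $\phi$ is a link and $g_x=\phi(p_x)$, then $\displaystyle\sum_x(E_p\Phi_x)\Delta g_x\ge\frac{\ell}{8ML}\,nD^2$.
\end{lemma}

\begin{proof}
Fix $t\in[\ell,1-\ell]$. Let $V:=\{x:p_x>t\}$, with indicator $1_V$, and put
\[
S_t:=\sum_x\Phi_x\,\Delta(1_V)_x=\sum_x\{\lambda_x(V)-1_V(x)\},\qquad\lambda_x(V):=\sum_{y\in V}\lambda_{xy}.
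\]
Almost surely, both sums have finitely many nonzero terms. Note that $E_tS_t=0$.

We claim that each $\lambda_x(V)$ is nondecreasing in $T_z$ for $z\in V$ and nonincreasing in $T_z$ for $z\notin V$. Our matching rule is the average of the rules that resolve ties to the left and to the right. Under either rule, making $z\ne x$ a donor leaves the matches of $x$ unchanged or replaces one of them by $z$. Making $x$ itself a donor sets $\lambda_x(V)$ equal to $1_V(x)$. This proves the claim.

Let $Z$ be the finite set of sites in $V$ that have a neighbor outside $V$. Let $p'$ equal $p$ on $Z$ and $t$ elsewhere, and keep $V$ fixed. Couple the two sequences through $(U_x)$. Given the sure sites, each row depends on finitely many coordinates, so the claim gives $E_pS_t\ge E_{p'}S_t$.

Now pass from the constant sequence $t$ to $p'$ one coordinate at a time. Raising coordinate $z\in Z$ increases the expectation by $p_z-t$ times the mean change in $S_t$ when $T_z$ is switched from $0$ to $1$. No term of $S_t$ decreases under this switch. With probability $t\ge\ell$, a given neighbor of $z$ outside $V$ is a donor. It then has weight at least $1/(2M)$ in row $z$ before the switch, so the term $x=z$ increases by at least $1/(2M)$. Each site lies on two edges, and therefore
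\[
E_pS_t\ \ge\ \frac{\ell}{2M}\sum_{z\in Z}(p_z-t)\ \ge\ \frac{\ell}{4M}\sum_{x:\ p_x\wedge p_{x+1}\le t<p_x\vee p_{x+1}}(p_x\vee p_{x+1}-t).
\]
The sum in the lemma equals $\int_\ell^{1-\ell}\phi'(t)E_pS_t\,dt$. Since $\phi'\ge1/L$, integrating the last display gives the result.
\end{proof}

\begin{lemma}\label{lem:conc}
For each $J>0$ there is an integer $k\le C\log n$ with the following property. For any fixed $g\in\mathbb R^n$ and link $\phi$, with probability at least $1-Cn^{-J}$:
\begin{enumerate}[(a)]
\item every unit finds its $M$ matches within rank distance $k$, so that $|\Phi^{(n)}_x|\le k$ and $\omega^{(n)}_x\le2k+1$ for all $x$;
\item $|B(g)|\le C(D+r_n)\|g\|_n$;
\item $B(\phi(p))\ge cD^2-Cr_n^2$;
\item $\big|n^{-1}\sum_x\{(\omega^{(n)}_x)^2-\nu(p_x)\}g_x\big|\le C(D+r_n\log n)\|g\|_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Take $k=\lceil C_1\log n\rceil$, and let $\mathcal G$ be the event that every $k$ consecutive sites in $[1,n]$ contain $M$ donors. If $C_1$ is large, a binomial tail bound gives $P(\mathcal G)\ge1-n^{-J}$. Part (a) holds on $\mathcal G$.

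Let $X_x$ be $\Phi_x$ or $\omega_x^2$. Let $X^{(n)}_x$ be its finite-sample version, and put $\Lambda:=k$ or $\Lambda:=(2k+1)^2$, respectively. Define $\tilde X_x$ as $X_x$, but with $\lambda_{yz}$ replaced by zero when $|y-z|>k$. It has three properties.
\begin{enumerate}[(i)]
\item $|\tilde X_x|\le\Lambda$, and $\tilde X_x$ depends only on $T$ in $[x-2k,x+2k]$.
\item On $\mathcal G$, $X^{(n)}_x=\tilde X_x$ for $2k<x\le n-2k$, and $|X^{(n)}_x|\le\Lambda$ for all $x$.
\item $|E_p\tilde X_x-E_pX_x|\le1/n$ if $C_1$ is large. Indeed, with $R$ as in Lemma~\ref{lem:loc}, the two variables agree when $2R\le k$, and both are bounded by $(2R+1)^2$.
\end{enumerate}
Fix a vector $v$, and split $\sum_xv_x(\tilde X_x-E_p\tilde X_x)$ into residue classes modulo $4k+1$. By (i), the terms in each class are independent. Apply Hoeffding's inequality in each class and the Cauchy--Schwarz inequality across classes. The sum is then at most $C\Lambda(k\log n)^{1/2}\|v\|_2$ in absolute value, with probability at least $1-n^{-J}$. The $4k$ boundary sites in (ii) contribute at most $4\Lambda k^{1/2}\|v\|_2$. Together with (iii), this shows that with probability at least $1-2n^{-J}$,
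\begin{equation}\label{eq:conc}
\Big|\sum_xv_x\big(X^{(n)}_x-E_pX_x\big)\Big|\le C\Lambda(\log n)\|v\|_2 .
\end{equation}
With $X=\Phi$ and $v=\Delta g$, equations \eqref{eq:flow} and \eqref{eq:conc} give
\[
\Big|nB(g)-\sum_x(E_p\Phi_x)\Delta g_x\Big|\le C(\log n)^2\|\Delta g\|_2 .
\]
Part (b) follows from Lemma~\ref{lem:loc} and $\|\Delta g\|_2\le2n^{1/2}\|g\|_n$. For $g=\phi(p)$ we have $\|\Delta g\|_2\le Ln^{1/2}D$. Lemma~\ref{lem:mono} then gives $B(\phi(p))\ge cD^2-Cr_nD$, which implies (c). Part (d) follows from Lemma~\ref{lem:loc} and \eqref{eq:conc} with $X=\omega^2$ and $v=g$.
\end{proof}

Parts (b) and (c), with $\phi$ the identity, give \eqref{eq:cert}. We next show that the criterion in Algorithm~\ref{alg} can be made small, whether or not any model is correct. Write $q=q_1$. The values of $\gamma$ at which \eqref{eq:index} has ties almost surely form at most $\binom n2$ hyperplanes. Their complement consists of at most $n^{2m}$ open \emph{cells}. Each cell $\mathcal C$ determines one ranking, whose imbalance we denote by $B_{\mathcal C}$. The cells do not depend on the treatments.

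\begin{lemma}\label{lem:exist}
Almost surely, if Lemma~\ref{lem:conc}(a) holds for every cell, then some cell $\mathcal C$ satisfies
\[
\max\{B_{\mathcal C}(\eta),\ \|B_{\mathcal C}(q)\|_\infty\}\le Ck/n .
\]
\end{lemma}

\begin{proof}
Put $u_i:=\eta(W_i)+\xi_i/n$, so that $\osc(u)\le2L+1$.

Almost surely, at most $2m$ units are involved in ties at any $\gamma$. Otherwise the tied pairs would contain a forest with $m+1$ edges. For a fixed forest, the differences $u_i-u_j$ along its edges have a joint density on $\mathbb R^{m+1}$. The ties would place this vector in a fixed subspace of dimension at most $m$, which has probability zero.

It follows that two cells whose closures meet have the same unit at all but $2m$ ranks. Row $x$ of the middle expression in \eqref{eq:flow} depends only on the units within distance $k$ of $x$, and is at most $\osc(g)$ in absolute value. For two such cells and every $g$, therefore,
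\begin{equation}\label{eq:jump}
|B_{\mathcal C}(g)-B_{\mathcal C'}(g)|\le Ck\osc(g)/n .
\end{equation}

Let $t:=2Lk/n$. For $z\in[-2L,2L]^m$, define $\gamma(z)$ by $\gamma_j(z):=t^{-2}\operatorname{sign}(z_j)(|z_j|-t)_+$. Let $\Gamma(z)$ be the convex hull of the vectors $B_{\mathcal C}(q)$, over the cells whose closures contain $\gamma(z)$. The correspondence $\Gamma$ has a closed graph and nonempty convex values in $[-2L,2L]^m$. By Kakutani's theorem it has a fixed point $z$. Thus, with $\gamma=\gamma(z)$, some convex combination $\bar B$ of the functionals $B_{\mathcal C}$ of the cells adjacent to $\gamma$ satisfies $\bar B(q)=z$.

The vector $u+\gamma^\top q$ is nondecreasing along the ranking of each of these cells, and its oscillation is at most $2L+1+2L\|\gamma\|_1$. By \eqref{eq:flow} and $|\Phi^{(n)}_x|\le k$,
\[
\bar B(u)+\gamma^\top z\le(2L+1)k/n+t\|\gamma\|_1 .
\]
Since $\gamma^\top z=t\|\gamma\|_1+t^{-2}\sum_j(|z_j|-t)_+^2$, we obtain
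\[
\bar B(u)+t^{-2}\sum_j(|z_j|-t)_+^2\le(2L+1)k/n .
\]
Hence $\bar B(u)\le Ck/n$. As $\bar B(u)\ge-(2L+1)$, we also get $\|z\|_\infty\le Ct$. By \eqref{eq:jump}, both bounds hold with larger constants for every cell adjacent to $\gamma$. Finally, $|B_{\mathcal C}(u)-B_{\mathcal C}(\eta)|\le1/n$.
\end{proof}

The last lemma computes $\nu$. Consider a constant sequence equal to $t$, with a donor at $0$. Let $S$ be the position of the $M$th donor to the right of $0$, and let $K^+$ be the number of times $0$ is used by sites on its right.

\begin{lemma}\label{lem:var}
We have $\nu(t)=1/t+\rho_M(t)$, where
\[
\rho_M(t):=\frac{1-t}{2Mt}+\frac{2t}{M^2}\,E_t\{\var(K^+\mid S)\}.
\]
The second term is zero if $M=1$, and is always less than $(1-t)/(2M)$.
\end{lemma}

\begin{proof}
A non-donor $x>0$ uses $0$ with multiplicity $c_x$, which equals $1$, $1/2$ or $0$ according as $2x<S$, $2x=S$ or $2x>S$. Given $S$, the $N:=S-M$ non-donors in $\{1,\dots,S-1\}$ form a simple random sample of that set. On that set, the numbers $c_x-1/2$ sum to zero and are at most $1/2$ in absolute value. So $E(K^+\mid S)=N/2$. The conditional variance is zero if $N=0$ or $M=1$, and otherwise
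\[
\var(K^+\mid S)\le\frac{N(M-1)}{4(N+M-2)}\le\frac N4 ,
\]
with strict inequality when $N\ge2$. Also $E_tN=M(1-t)/t$ and $\var(N)=M(1-t)/t^2$.

Given $T_0=1$, we have $\omega_0=1+(K^++K^-)/M$, where $K^-$ is an independent copy of $K^+$. Its conditional mean is $1/t$. Hence $\nu(t)=1/t+2t\var(K^+)/M^2$, and the law of total variance gives the claims.
\end{proof}

\section{Proofs of Theorems~\ref{thm:dr} and~\ref{thm:clt}}\label{s:dr}

Write $B_a:=B_{a,\gamma_a}$, and let $D_a$ be the value of $D$ for the ranking selected in arm $a$. When both arms contain at least $M$ units,
\begin{equation}\label{eq:dec}
\psi_n^*-\psi_0=n^{-1/2}(Z_{1n}+Z_{2n})+B_1(f_1)-B_0(f_0),
\end{equation}
where
\[
Z_{1n}:=n^{-1/2}\sum_i\{\tau(W_i)-\psi_0\},\qquad Z_{2n}:=n^{-1/2}\sum_i(\omega_{1,i}-\omega_{0,i})\{Y_i-f_{A_i}(W_i)\}.
\]
Let $\mathcal F$ be generated by $(W_i,A_i,\xi_i)_{i\le n}$. Given $\mathcal F$, the weights are fixed, and the terms of $Z_{2n}$ are independent with mean zero.

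\begin{proof}[Proof of Theorem~\ref{thm:dr}]
The minima defining $\epsilon_a$ and $e_a$ are attained, by compactness. At the minimizers, write
\[
\phi_a(\pi_0)=\alpha_a\eta+\beta_a^\top q_a+\zeta_a,\qquad f_a=\alpha_a'+\beta_a'^\top q_a+\zeta_a' .
\]
Apply Lemma~\ref{lem:conc} with $J=2m+3$ to both arms, to every cell, and to $g=\zeta_a$, $g=\zeta_a'$ and $g=1$. All its conclusions hold on an event $\mathcal E\in\mathcal F$ with probability at least $1-Cn^{-3}$. On $\mathcal E$ they hold in particular for the selected rankings.

On $\mathcal E$, Lemma~\ref{lem:exist} shows that the criterion at $\gamma_a$ is at most $Cr_n^2$. Since $\alpha_a\ge0$, parts (b) and (c) of Lemma~\ref{lem:conc} give
\[
cD_a^2-Cr_n^2\ \le\ (2a-1)B_a(\phi_a(\pi_0))\ \le\ Cr_n^2+C(D_a+r_n)\|\zeta_a\|_n .
\]
Solving this quadratic inequality yields
\begin{equation}\label{eq:D}
D_a\le C(\|\zeta_a\|_n+r_n).
\end{equation}
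The functional $B_a$ vanishes on constants. A second use of part (b) therefore gives
\begin{equation}\label{eq:Bf}
|B_a(f_a)|\le Cr_n^2+C(\|\zeta_a\|_n+r_n)\|\zeta_a'\|_n .
\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side has mean at most $Cr_n^2+C(\epsilon_a+r_n)e_a$. Note that $r_n^2\le Cn^{-1/2}$.

Part (d) with $g=1$ gives $n^{-1}\sum_i\omega_{a,i}^2\le C$ on $\mathcal E$, so $E_0(Z_{2n}^2\mid\mathcal F)\le C$ there. Also $E_0Z_{1n}^2\le4L^2$. Finally, the weights in each arm are nonnegative and sum to $n$, so $E_0(|\psi_n^*-\psi_0|\mid\mathcal F)\le C$ always. The complement of $\mathcal E$ thus contributes at most $Cn^{-3}$, and the theorem follows from \eqref{eq:dec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By conditioning on the independent sample and passing to almost surely convergent subsequences, we may treat $\eta$, $q_a$ and $\hat f_a$ as deterministic sequences. Define $\mathcal E$ as before, adding $\sigma^2(a,\cdot)$ and $(\hat f_a-f_a)^2$ to the list of functions $g$.

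By \eqref{eq:Bf} and the rate conditions, $n^{1/2}B_a(f_a)\to0$ in probability. By \eqref{eq:D}, $D_a\to0$ in probability. Lemma~\ref{lem:conc}(d) and the law of large numbers then give
\[
E_0(Z_{2n}^2\mid\mathcal F)=\sum_a\frac1n\sum_i\omega_{a,i}^2\,\sigma^2(a,W_i)\ \longrightarrow\ v:=E_0\{\nu(\pi_0)\sigma^2(1,W)+\nu(1-\pi_0)\sigma^2(0,W)\}
\]
in probability. On $\mathcal E$, the conditional fourth moments of the terms of $Z_{2n}$ sum to at most $C(\log n)^4/n$. By Lyapunov's theorem, $E_0(e^{itZ_{2n}}\mid\mathcal F)\to e^{-t^2v/2}$ in probability; if $v=0$, this is immediate. The variable $Z_{1n}$ is $\mathcal F$-measurable and asymptotically normal with variance $\var_0(\tau)$. So $Z_{1n}+Z_{2n}$ is asymptotically normal with variance $\var_0(\tau)+v$. By Lemma~\ref{lem:var}, this equals $\sigma^2_{M,\mathrm{bal}}$, and $\rho_M$ has the stated properties.

It remains to treat the variance estimator. Its first term tends to $\var_0(\tau)$, because $\hat f_a$ and $\psi_n^*$ are consistent. If $\hat f_a$ is replaced by $f_a$ in its second term, the conditional mean given $\mathcal F$ tends to $v$, and the conditional variance is at most $C(\log n)^4/n$ on $\mathcal E$. By Lemma~\ref{lem:conc}(d), on $\mathcal E$,
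\[
\frac1n\sum_i\omega_{a,i}^2\{\hat f_a(W_i)-f_a(W_i)\}^2\le C\|(\hat f_a-f_a)^2\|_n ,
\]
which tends to zero in probability. The Cauchy--Schwarz inequality then shows that the replacement does not affect the limit.
\end{proof}

\end{document}
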